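# Combinatorial Pure Exploration without a Global Observer Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether combinatorial pure exploration with partial linear feedback (CPE-PL) needs a *global observer set*, that is, feedback of full rank $d$. We study independent Bernoulli base arms, where each pull reports the number of successes in a subset. In this setting the assumption is unnecessary. The best action can be identified for every Lipschitz reward if and only if the observed subsets solve the Erdős–Rényi coin-weighing problem, so the least possible rank is $(2+o(1))d/\log_2 d$. Furthermore, we determine the cost of the missing rank. Suppose the rank is at most $\rho d$, where $\rho<1$ and $1/\rho$ is not an integer. Then the best achievable high-confidence sample complexity at gap $\Delta$ is $\Theta\big((d/\Delta^2)^{2\lceil 1/\rho\rceil-1}\ln(1/\delta)\big)$. The optimal gap dependence is therefore a staircase $\Delta^{-2},\Delta^{-6},\Delta^{-10},\dots$. For matroid bases with full-bandit feedback and $c\ge2$ connected components, we show that the rate is exactly $\Delta^{-(4c-2)}$ when the component ranks have distinct subset sums. Otherwise some rewards cannot be learned at all.

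## 1 Introduction

In *combinatorial pure exploration* (Chen et al. 2014), a learner searches a family of super arms for the one with the largest expected reward. The rewards depend on the unknown means $\theta$ of $d$ base arms. Because individual outcomes are often costly or private, Du, Kuroki, and Chen (2021) introduced CPE-PL, where pulling an action $x$ shows only a noisy version of $M_x\theta$ and the reward may be any Lipschitz function of $\theta$.

Their algorithm GCB-PE needs a global observer set: actions whose stacked matrices $M_x$ have rank $d$. They argue that $\theta$ is otherwise unrecoverable, which is correct when the noise is arbitrary.

However, in ranking and crowdsourcing an outcome is typically a click or a completed task, and the feedback is a count. If the outcomes are independent, the law of a count reveals the success probabilities involved, although not which arm has which. This suggests a question:

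> *With Bernoulli base arms, how far below $d$ can the rank of the feedback fall, and what does the missing rank cost?*

The answer is delicate even on small graphs. Suppose a pull shows the number of working edges in a chosen spanning tree. On a triangle with a pendant edge, three trees determine all four edge means, and the worst-case sample complexity is of order $\Delta^{-6}$. On two triangles sharing a vertex, there are rewards for which no number of samples is enough. In both graphs the rank is $d-1$.

**Table 1.** Results for CPE-PL. Here $H=dL_p^2/\Delta^2$, where $L_p$ is the Lipschitz constant, and $h\ge2$ and $\gamma\in(0,1)$ are fixed. The first row allows any bounded noise, and the others concern Bernoulli arms. $\tilde O$ omits a $\log\log$ factor.

| Result | Feedback | Sample complexity |
|---|---|---|
| GCB-PE (Du, Kuroki, and Chen 2021) | rank $d$ | $O(\Delta^{-2}\ln\frac1{\Delta\delta})$ for fixed feedback |
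| **LevelPE (Thms. 1, 3)** | designed, rank $\le(1+\gamma)d/h$ | $\tilde O(H^{2h-1}(d+\ln\frac1\delta))$ |
| **Lower bound (Thm. 2)** | any, rank $\le(1-\gamma)d/(h-1)$ | $\Omega(H^{2h-1}\ln\frac1\delta)$ |
| **Matroids (Thm. 4)** | full-bandit, $c\ge2$ components | $\Theta(\Delta^{-(4c-2)})$ or $\infty$, for a fixed matroid and $\delta$ |

Our contributions are:

- (a) an exact criterion for learnability, with an algorithm that works whenever the criterion holds;
- (b) a lower bound for all adaptive algorithms that depends only on the rank, and observer sets that attain it;
- (c) the exact gap exponent for every matroid that lacks a global observer set.

All proofs are in the appendix.

### 1.1 State-of-the-art Related Work

The global observer set comes from combinatorial partial monitoring (Lin et al. 2014; Chaudhuri and Tewari 2016). For linear rewards, Kirschner, Lattimore, and Krause (2020) require only that reward differences lie in the span of the feedback. All these methods use the mean of the feedback alone. The survey of Kuroki, Honda, and Sugiyama (2020) lists lower bounds for CPE-PL as open. A recent preprint (arXiv:2612.49275) studies best-arm identification from pooled Bernoulli counts in a different model, with quotas and imperfect matching.

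That higher moments can overcome rank deficiency is known in network tomography (Vardi 1996; Thoppe 2012). The exponent $4h-2$ is known for estimating a mixture with $h$ components (Heinrich and Kahn 2018; Wu and Yang 2020), and our Lemma 1 adapts the interpolation argument of Wu and Yang. Our divergence bound uses the Krawtchouk expansion of Roos (2000); see also Daskalakis and Papadimitriou (2015). Combining 0/1 rows to obtain geometric weights is an idea from coin weighing (Lindström 1965; Cantor and Mills 1966; Bshouty 2009).

To our knowledge, earlier work gives neither the coin-weighing criterion for real-valued means nor a trade-off between rank and rate.

## 2 Problem Statements

**CPE-PL with count feedback.** There are $d$ base arms with unknown means $\theta\in[0,1]^d$, and an action set $\mathcal X\subseteq\{0,1\}^d$ with $|\mathcal X|\ge2$. Each action $x$ has a known set $S_x\subseteq[d]$ with indicator row $M_x$. A pull of $x$ draws a fresh vector $Z\in\{0,1\}^d$ from a fixed distribution with mean $\theta$, and shows $y=M_xZ$.

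This is CPE-PL with noise $Z-\theta$. Full-bandit feedback has this form, as do the ranking and crowdsourcing examples of Du, Kuroki, and Chen. The expected reward $\bar r(x,\theta)$ is a known function. Its maximizer $x^*$ is unique and beats every other action by at least $\Delta_{\min}>0$. We keep their first assumption and replace their second.

**Assumption 1 (Lipschitz reward).** $|\bar r(x,\theta)-\bar r(x,\theta')|\le L_p\|\theta-\theta'\|_2$ for all $x,\theta,\theta'$.

**Assumption 2 (Independent outcomes).** The coordinates of $Z$ are independent.

**Gap exponent.** Let $M$ be the matrix with rows $M_x$, $x\in\mathcal X$, and let $n$ be its rank. A global observer set exists exactly when $n=d$.

Let $T^*(\Delta,\delta)$ be the least $T$, possibly infinite, with the following property. For every reward satisfying Assumption 1, some algorithm returns $x^*$ within $T$ pulls with probability at least $1-\delta$, for every $\theta$ with $\Delta_{\min}\ge\Delta$. The algorithm may be adaptive and may know $\Delta$. The *gap exponent* is
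$$\kappa(M)=\limsup_{\Delta\to0}\frac{\ln T^*(\Delta,0.1)}{\ln(1/\Delta)}.$$

**Detecting matrices.** A matrix with $d$ columns is *detecting* if it is injective on $\{0,1\}^d$. Equivalently, its kernel contains no nonzero vector of $\{-1,0,1\}^d$.

**Proposition 1** (Erdős and Rényi 1963; Lindström 1965; Cantor and Mills 1966). *The least number of rows of a detecting 0/1 matrix with $d$ columns is $(2+o(1))d/\log_2d$.*

**Notations.** For a vector $u$, we write $u^l$ for its coordinatewise power, $u_S$ for its restriction to $S$, and $\mathbf 1[u>t]$ for the indicator of $\{i:u_i>t\}$. We write $E_l(u)$ for the $l$-th elementary symmetric polynomial and $P_l(u)=\sum_iu_i^l$. By Newton's identities, each of $(E_1,\dots,E_l)$ and $(P_1,\dots,P_l)$ is a polynomial function of the other. Unit vectors are denoted by $\mathbf e_i$.

## 3 Exploration with a Detecting Observer Set

In this section, we give an algorithm, LevelPE, that applies to every detecting feedback matrix.

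### 3.1 Algorithm Procedure

**Certificates.** An *observer set* is a set $\sigma\subseteq\mathcal X$ whose stacked rows $M_\sigma$ are linearly independent. An *$h$-certificate* for $\sigma$ is a detecting integer matrix $W=AM_\sigma$, with $A$ real, that has at most $h$ nonzero entries in each row.

Suppose $[d]$ is partitioned into *blocks* of size at most $d_0$, with each $S_x$, $x\in\sigma$, inside one block. A single block with $d_0=d$ is always allowed. The row space of $M_\sigma$ is then a direct sum over blocks, so restricting the rows of $W$ to a block gives a certificate for that block. We therefore take $A$ and $W$ block diagonal. Only finitely many block matrices exist for given $d_0$, and we fix one $h$-certificate for each that has one. Its size and entries are thus bounded in terms of $d_0$ and $h$.

**Main algorithm.** The counts determine $M_\sigma\theta^l$, and hence $W\theta^l$, for every $l$. Each row $w$ of $W$ then gives a moment problem in at most $h$ unknowns. Its solution approximates $w^\top\mathbf 1[\theta>t]$ at every level $t$. Since $W$ is detecting, these numbers identify the level set $\mathbf 1[\theta>t]$, and $\theta=\int_0^1\mathbf 1[\theta>t]\,dt$.

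Put $k=2h-1$ and
$$\mathrm{rad}(N,\delta)=C_0\sqrt d\left(\frac{d+\ln(1/\delta)}{dN}\right)^{1/(2k)},$$
where $C_0=C_0(d_0,h)\ge1$ is the constant of Lemma 4 in the appendix.

**Algorithm 1: LevelPE.** For $q=1,2,\dots$, set $N=2^q$ and $\delta_q=\delta/(2q^2)$, and do the following.

1. Pull each $x\in\sigma$ a further $N$ times. For $1\le l\le k$, let $\hat E_{x,l}$ be the average of $\binom yl$ over these pulls.
2. Convert $(\hat E_{x,l})_l$ into $(\hat P_{x,l})_l$ by Newton's identities. Set $\hat\mu_l=A(\hat P_{x,l})_{x\in\sigma}$.
3. For each row $w$ of $W$, choose $v_w\in\{0,\frac1N,\dots,1\}^{\operatorname{supp}(w)}$ minimizing $\max_{l\le k}|w^\top v_w^l-\hat\mu_{l,w}|$.
4. For each block $B$ and $t\in[0,1]$, let $z_B(t)$ be the unique $z\in\{0,1\}^B$ with $w^\top z=w^\top\mathbf 1[v_w>t]$ for all rows $w$ of that block. If there is none, let $z_B(t)=0$. Set $\hat\theta_B=\int_0^1z_B(t)\,dt$.
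5. Let $\hat x$ and $\hat x^-$ be the best and second-best actions under $\hat\theta$. Return $\hat x$ if $\bar r(\hat x,\hat\theta)-\bar r(\hat x^-,\hat\theta)>2L_p\,\mathrm{rad}(N,\delta_q)$.

Step 5 is the stopping rule of GCB-PE and uses the same two oracle calls. The function $z_B$ changes only at the coordinates of the vectors $v_w$. Hence, for fixed $d_0$ and $h$, an epoch takes time polynomial in $d$ and $N$ apart from these calls.

### 3.2 Theoretical Analysis

**Theorem 1.** *Let $\sigma$ have an $h$-certificate and blocks of size at most $d_0$, and let $H=\max\{3,dL_p^2/\Delta_{\min}^2\}$. With probability at least $1-\delta$, LevelPE outputs $x^*$ after*
$$O\Big(H^{2h-1}\big(d+\ln\tfrac1\delta+\ln\ln H\big)\Big)$$
*pulls. Moreover, for $\Delta\le L_p$,*
$$T^*(\Delta,\delta)=O\Big(\big(dL_p^2/\Delta^2\big)^{2h-1}\big(d+\ln\tfrac1\delta\big)\Big).$$
*The constants depend only on $d_0$ and $h$. Both bounds need only $(2h-1)$-wise independence of the outcomes.*

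The key step turns approximate moments into exact values at most levels. It needs no separation between the means.

**Lemma 1.** *Let $w\in\mathbb Z^h$, $u,v\in[0,1]^h$ and $k=2h-1$. Suppose $|w^\top(u^l-v^l)|\le\zeta$ for $1\le l\le k$. Then the set of $t\in[0,1]$ with $w^\top\mathbf 1[u>t]\ne w^\top\mathbf 1[v>t]$ has measure at most $6k\zeta^{1/k}$.*

## 4 The Trade-off between Rank and Sample Complexity

In this section, we prove a lower bound from the rank alone, construct observer sets that meet it, and give applications.

### 4.1 Lower Bound

**Theorem 2.**

*(a) If $M$ is not detecting, then $T^*(\Delta,\delta)=\infty$ for $\Delta\le L_p/4$ and $\delta<1/2$.*

*(b) Let $h\ge2$ be an integer with $j:=d-(h-1)n\ge1$. For $\Delta\le\frac{L_p}4\sqrt{j/d}$,*
$$T^*(\Delta,\delta)\ge\frac1{11}\left(\frac{jL_p^2}{11\Delta^2}\right)^{2h-1}\ln\frac1{4\delta}.$$

*(c) For $h$ as in (b), suppose Assumption 2 is weakened to $(2h-2)$-wise independence. Then $T^*(\Delta,\delta)=\infty$ for $\Delta\le L_p/(4d)$ and $\delta<1/2$.*

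*All three statements hold already for rewards that are affine in $\theta$.*

The hard instances for (b) are the mirror images $\theta^\pm=(\mathbf 1\pm\tau u)/2$. The even power sums of $u$ and $-u$ agree automatically. The odd ones can be made to vanish by the Borsuk–Ulam theorem. Thus each group of $n$ equations hides two further moments, and this is why the exponent rises in steps of four.

**Lemma 2.** *Let $M$ be a real matrix with $d$ columns and rank $n$, and let $h\ge2$ satisfy $j=d-(h-1)n\ge1$. There is $u\in[-1,1]^d$ with at least $j$ coordinates equal to $\pm1$ such that*
$$Mu=Mu^3=\dots=Mu^{2h-3}=0.\tag{1}$$

**Lemma 3.** *Let $M$ be the feedback matrix, let $u\in[-1,1]^d$ satisfy (1), and let $0<\tau\le1/(2\sqrt d)$. For every action, the Kullback–Leibler divergence between the laws of the count under $\theta^+$ and $\theta^-$ is at most $11(e\tau^2)^{2h-1}$.*

The bound in Lemma 3 does not grow with $|S_x|$. Together with the $j$ large coordinates in Lemma 2, this gives the sharp power of $d$.

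**Corollary 1.** *Let $s=\max_x|S_x|$. If $n=d$, then $\kappa(M)\le2$. If $M$ is not detecting, then $\kappa(M)=\infty$. In every other case,*
$$6\le4\lceil d/n\rceil-2\le\kappa(M)\le4\min\{s,\,d-n+1\}-2.$$
*In particular, the least rank with a finite exponent is $(2+o(1))d/\log_2d$.*

### 4.2 Optimal Observer Sets

To meet the lower bound, we would like to split the arms into groups of size $h$ and give each group one certificate row $(2^{h-1},\dots,2,1)$. The available rows, however, have only 0/1 entries. Classical coin-weighing schemes produce geometric weights in triangular form, where a row also involves many previously decoded arms. Theorem 1 needs sparse rows, and we obtain them at vanishing extra cost.

**Theorem 3.** *For all integers $h\ge2$, $b\ge32h$ and $d$, there is a family of at most*
$$\frac dh\big(1+2he^{-b/50}\big)+h2^b$$
*subsets of $[d]$ that has an $h$-certificate and blocks of size at most $h2^b$.*

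Such a family is an observer set when its members are actions with full-bandit feedback. The construction uses a small Nikodym-type set $D\subseteq\mathbb F_2^b$: every point outside $D$ lies in an $h$-dimensional subspace whose other points all belong to $D$.

Combining the three theorems gives our main result.

**Corollary 2 (The staircase).**

*(a) Let $\kappa\ge2$ and $h=\lfloor(\kappa+2)/4\rfloor\le\frac1{64}\log_2d$. The least rank of a feedback matrix with gap exponent at most $\kappa$ lies between $d/h$ and $(1+O(d^{-1/100}))\,d/h$, with an absolute implied constant.*

*(b) Fix $\rho\in(0,1)$ with $1/\rho$ not an integer. Let $d$ be large and $\Delta/L_p$ small in terms of $\rho$, and let $\delta\le e^{-d}$. Then, with constants depending only on $\rho$,*
$$\min_{M:\ \operatorname{rank}M\le\rho d}T^*(\Delta,\delta)=\Theta\left(\Big(\frac{dL_p^2}{\Delta^2}\Big)^{2\lceil1/\rho\rceil-1}\ln\frac1\delta\right).$$

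*(c) If the outcomes are only $k$-wise independent, for fixed $k\ge1$, the least rank with a finite exponent is $(1+o(1))\,d/\lceil k/2\rceil$.*

**Discussion on the optimality.** Losing one dimension raises the exponent to at least $6$. With a suitable design, almost half of the dimensions can be lost before it rises again. Part (a) follows the steps down to rank $O(d/\log d)$, within a constant factor of the threshold in Corollary 1. By Theorem 2(c), a global observer set is still necessary under pairwise independence, whereas 3-wise independence halves the required rank.

Part (b) is tight at high confidence. For constant $\delta$, our bounds agree in $\Delta$ but differ by a factor of $d$. We have not optimized the constants, which are large.

### 4.3 Applications

**Matroids with full-bandit feedback.** Let $\mathcal X$ be the bases of a matroid with at least two bases, and let $M_x=x^\top$. Let its connected components have ranks $r_1,\dots,r_c$.

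**Theorem 4.** *A global observer set exists if and only if $c=1$. For $c\ge2$,*
$$\kappa(M)=\begin{cases}4c-2&\text{if the $2^c$ subset sums of $r_1,\dots,r_c$ are distinct,}\\ \infty&\text{otherwise.}\end{cases}$$
*In the first case, the exponent is attained by the reward $\sum_{i\in x}\nu_i(\theta_i-\frac12)$, for any distinct $\nu_i>0$.*

This reward describes an item that earns $\nu_i$ on success and costs $\nu_i/2$ to use. By contrast, the unweighted reward $x^\top\theta$ is observed directly and needs no observer set.

For spanning trees, the components are the 2-connected blocks and the bridges. The two graphs in the introduction have ranks $(2,1)$ and $(2,2)$. For teams that take 1, 2 and 4 workers from three larger pools, the exponent is $10$. With quotas 1, 2 and 3, it is infinite.

**Pooled reports in crowdsourcing.** The first step of the staircase has a small explicit design. Take $q$ workers, $q$ tasks and two days, with $d=2q^2$ base arms $(i,j,\text{day})$.

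- Observe the $2q$ worker totals and task totals of day 2.
- For each $(i,j)$, observe the pool made of $(i,j,1)$ and the day-2 arms that involve exactly one of worker $i$ and task $j$.

Subtracting the rows of worker $i$ and task $j$ from the row of this pool leaves $\mathbf e_{(i,j,1)}-2\mathbf e_{(i,j,2)}$. These vectors form a 2-certificate. So $q^2+2q$ counts determine all $2q^2$ means, and the exponent is exactly $6$ for $q\ge3$.

## 5 Future Work

Three questions remain. First, Corollary 1 only brackets the exponent of a general detecting matrix, and a formula as explicit as Theorem 4 would be valuable. Second, it is open whether a better design removes the extra factor $d$ at constant confidence. Third, our hard instances have nearly equal means, so adaptive algorithms may do much better when the means are well separated.

## Appendix

## A Missing Proofs

### A.1 Proof of Lemma 1

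Let $t_1<\dots<t_m$ be the distinct coordinates of $u$ and $v$, so $m\le k+1$. The integer-valued function $F(t)=w^\top(\mathbf 1[u>t]-\mathbf 1[v>t])$ vanishes outside $[t_1,t_m)$. It is constant on each of the at most $k$ intervals $[t_a,t_{a+1})$. Fix such an interval on which $F\ne0$, and let $\lambda\le1$ be its length.

Let $f$ be the polynomial of degree less than $m$ that equals $0$ at $t_1,\dots,t_a$ and $1$ at the other nodes. On the chosen interval, $F=\sum_iw_i(f(u_i)-f(v_i))$.

The divided differences satisfy $|f[t_i,\dots,t_{i+l}]|\le(2/\lambda)^l$. This is clear for $l=0$. For $l\ge1$, the difference is zero unless its nodes include both $t_a$ and $t_{a+1}$. In that case $t_{i+l}-t_i\ge\lambda$, and the defining recursion gives the bound by induction.

Since $f(t_1)=0$, Newton's form is
$$f(t)=\sum_{l=1}^{m-1}f[t_1,\dots,t_{l+1}]\prod_{i\le l}(t-t_i).$$
The absolute values of the coefficients of the $l$-th product sum to at most $2^l$. Those of $f$ therefore sum to at most $\sum_{l=1}^k(4/\lambda)^l\le\frac43(4/\lambda)^k$. The constant term cancels in $F$, so
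$$1\le|F|\le\tfrac43(4/\lambda)^k\zeta.$$
Hence $\lambda\le6\zeta^{1/k}$. Summing over the intervals proves the lemma. ∎

### A.2 Proof of Theorem 1

We first establish the confidence radius.

**Lemma 4.** *There is $C_0(d_0,h)\ge1$ such that, for all $N\ge1$ and $\delta'\in(0,1)$, Steps 1–4 give $\|\hat\theta-\theta\|_2\le\mathrm{rad}(N,\delta')$ with probability at least $1-\delta'$.*

*Proof.* Below, $C$ denotes constants depending only on $d_0$ and $h$. For a pull of $x$,
$$\binom yl=\sum_{I\subseteq S_x,\,|I|=l}\ \prod_{i\in I}Z_i\in[0,2^{d_0}].$$
For $l\le k$, its mean is $E_l(\theta_{S_x})$. This is the only use of independence within a pull, and $k$-wise independence suffices.

For a block $B$, let $\zeta_B$ be the maximum of $2^{-d_0}|\hat E_{x,l}-E_l(\theta_{S_x})|$ over the at most $kd_0$ pairs $(x,l)$ of that block. By Hoeffding's inequality, each such deviation $Y$ satisfies $\Pr[NY^2>a]\le2e^{-2a}$, so $\mathbb Ee^{NY^2}\le3$. Thus $\mathbb Ee^{N\zeta_B^2}\le3kd_0$.

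Different blocks use different pulls, so the $\zeta_B$ are independent. There are at most $d$ blocks. By Markov's inequality, with probability at least $1-\delta'$,
$$N\sum_B\zeta_B^2\le d\ln(3kd_0)+\ln(1/\delta').\tag{2}$$

Newton's polynomials are Lipschitz on $[0,2^{d_0}]^k$, and $(P_l(\theta_{S_x}))_{x\in\sigma}=M_\sigma\theta^l$. Hence $|\hat\mu_{l,w}-w^\top\theta^l|\le C\zeta_B$ for each row $w$ of block $B$. Rounding $\theta$ to the grid changes $w^\top\theta^l$ by at most $C/N$. The minimizer in Step 3 therefore satisfies
$$|w^\top(v_w^l-\theta^l)|\le C(\zeta_B+1/N),\qquad1\le l\le k.$$

Apply Lemma 1 to each row of the block, padding with zero weights if necessary. Outside a set of levels of measure at most $C(\zeta_B+1/N)^{1/k}$, the vector $\mathbf 1[\theta_B>t]$ solves all equations of Step 4. Since the certificate is detecting, this vector then equals $z_B(t)$. Integrating over $t$ gives
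$$\|\hat\theta_B-\theta_B\|_2^2\le C(\zeta_B^2+1/N)^{1/k}.$$
By concavity and (2),
$$\|\hat\theta-\theta\|_2^2\le Cd^{1-1/k}\Big(\sum_B\big(\zeta_B^2+\tfrac1N\big)\Big)^{1/k}\le Cd\left(\frac{d+\ln(1/\delta')}{dN}\right)^{1/k}.\qquad∎$$

Now we prove Theorem 1. Write $\mathrm{rad}_q=\mathrm{rad}(2^q,\delta_q)$. Since $\sum_q\delta_q<\delta$, with probability at least $1-\delta$ every reward is estimated within $L_p\,\mathrm{rad}_q$ in every epoch $q$. On this event any returned action is $x^*$, and the algorithm stops once $4L_p\,\mathrm{rad}_q<\Delta_{\min}$.

Let $K=(16C_0^2H)^k$ and $G=d+\ln(2/\delta)$. The stopping inequality holds whenever $d2^q>K(G+2\ln q)$. Let $q+1$ be the first epoch satisfying this condition. Then $q\ge1$, because $K\ge48$, and
$$d2^q\le K(G+2\ln q).$$
This gives $q=O(\ln(KG))$, and so $\ln q=O(G+\ln\ln H)$. The number of pulls is at most
$$|\sigma|2^{q+2}\le4K(G+2\ln q),$$
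which is the first bound.

If $\Delta$ is known, run Steps 1–4 once, with the least $N$ such that $2L_p\,\mathrm{rad}(N,\delta)<\Delta$, and return the empirically best action. This gives the bound on $T^*$. ∎

### A.3 Proof of Lemma 2

For $1\le l\le j-1$, define
$$g_l(u)=\sum_{I\subseteq[d],\,|I|=l}u_{\min I}\Big(\min_{i\in I}|u_i|-\max_{i\notin I}|u_i|\Big)_+.$$
This function is continuous and odd. If the $l$-th and $(l+1)$-th largest values of $|u_i|$ are equal, every term vanishes. Otherwise exactly one term is nonzero.

Choose $n$ rows that span the row space of $M$. Condition (1) amounts to $(h-1)n$ equations, each given by a continuous odd function of $u$. Together with $g_1,\dots,g_{j-1}$, they define a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$. The Borsuk–Ulam theorem states that every such map has a zero.

At this zero, the $j$ largest values of $|u_i|$ coincide. Rescaling to $\|u\|_\infty=1$ preserves (1). ∎

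### A.4 Proof of Lemma 3

Fix an action with observed set $S$ of size $m\ge1$; the empty set is trivial. Put $a=\tau u_S$ and $k=2h-1$. By (1), $a$ and $-a$ have the same power sums up to order $k-1$. Newton's identities then give
$$E_l(a)=0\quad\text{for all odd }l<k.\tag{3}$$
In particular, $\sum_ia_i=0$.

Let $\xi_i=2Z_i-1$ for $i\in S$, and let $\mathbb E_0$ denote expectation under the uniform law on $\{\pm1\}^S$. Relative to this law, $\xi$ has density $\prod_i(1\pm a_i\xi_i)$ under $\theta^\pm$. By symmetry, the count has density
$$f_\pm=\mathbb E_0\Big[\prod_i(1\pm a_i\xi_i)\,\Big|\,y\Big]=\sum_{l=0}^m(\pm1)^l\frac{E_l(a)E_l(\xi)}{\binom ml}.\tag{4}$$
The functions $E_l(\xi)$ are orthogonal, with $\mathbb E_0E_l(\xi)^2=\binom ml$.

For complex $z$, the identity $\sum_ia_i=0$ gives
$$\Big|\prod_i(1+za_i)\Big|^2\le\exp\Big(\sum_i\big(2a_i\operatorname{Re}z+a_i^2|z|^2\big)\Big)\le e^{m\tau^2|z|^2}.$$
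For $1\le l\le m$, Cauchy's estimate on the circle $|z|^2=l/(m\tau^2)$ yields
$$E_l(a)^2\le(em\tau^2/l)^l\le\binom ml(e\tau^2)^l.$$
Using (3) and $e\tau^2\le e/4$, we obtain
$$\mathbb E_0(f_+-f_-)^2\le4\sum_{l\ge k,\ l\text{ odd}}(e\tau^2)^l\le8(e\tau^2)^k.$$

Next we bound $f_-$ from below. We have $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\mathbb E_0[\xi_i\mid y]$ does not depend on $i$. By Jensen's inequality,
$$f_-\ge\exp\Big(-\sum_ia_i\,\mathbb E_0[\xi_i\mid y]-\sum_ia_i^2\Big)=e^{-\sum_ia_i^2}\ge e^{-1/4}.$$
The Kullback–Leibler divergence is at most the $\chi^2$-divergence, which is
$$\mathbb E_0\big[(f_+-f_-)^2/f_-\big]\le8e^{1/4}(e\tau^2)^k\le11(e\tau^2)^k.\qquad∎$$

### A.5 Proof of Theorem 2

Given distinct $\theta^+$ and $\theta^-$, define
$$\phi(\theta)=L_p\Big\langle\theta-\frac{\theta^++\theta^-}2,\ \frac{\theta^+-\theta^-}{\|\theta^+-\theta^-\|_2}\Big\rangle.$$
Give two actions $x^+,x^-$ the rewards $\phi,-\phi$, and give all other actions reward $0$. Assumption 1 holds. Under $\theta^\pm$, the action $x^\pm$ is optimal with gap at least $L_p\|\theta^+-\theta^-\|_2/2$. We use this reward in all three parts.

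**(a)** Take distinct $z^+,z^-\in\{0,1\}^d$ with $Mz^+=Mz^-$, and let $\theta^\pm=\frac14\mathbf 1+\frac12z^\pm$. The gap is at least $L_p/4$. Each $S_x$ contains equally many arms of mean $3/4$ in the two instances, and its other arms have mean $1/4$. All feedback laws therefore coincide. No algorithm can be correct on both instances with probability above $1/2$.

**(b)** Take $u$ from Lemma 2, so that $\|u\|_2^2\ge j$. Let $\tau=2\Delta/(L_p\sqrt j)$ and $\theta^\pm=(\mathbf 1\pm\tau u)/2$. The gap is at least $\Delta$, and $\tau\le1/(2\sqrt d)$.

Consider an algorithm that succeeds within $T$ pulls on both instances with probability at least $1-\delta$. Let $\mathbb P_\pm$ be the laws of its history truncated at $T$ pulls. By the chain rule and Lemma 3,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le11T(e\tau^2)^{2h-1}.$$
The Bretagnolle–Huber inequality states that $\mathbb P_+(\mathcal A^c)+\mathbb P_-(\mathcal A)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ for every event $\mathcal A$ (Lattimore and Szepesvári 2020, Theorem 14.2). Let $\mathcal A$ be the event that $x^+$ is returned within $T$ pulls. The left side is at most $2\delta$, so
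$$11T(e\tau^2)^{2h-1}\ge\ln\frac1{4\delta}.$$
Since $e\tau^2\le11\Delta^2/(jL_p^2)$, the claim follows.

**(c)** Use the same $u$, now with $\tau=1/(2d)$. Relative to the uniform law on $\{\pm1\}^d$, give $\xi=2Z-\mathbf 1$ the density
$$\sum_{I\subseteq[d],\,|I|\le2h-2}\ \prod_{i\in I}(\pm\tau u_i\xi_i).$$
This is a valid density, because it has mean $1$ and is at least $2-(1+\tau)^d>0$. Its marginal on any set of at most $2h-2$ coordinates is the product law with means $\theta^\pm=(\mathbf 1\pm\tau u)/2$.

The density of each count is (4), truncated to $l\le2h-2$. By (3), it is the same for both signs. The gap is at least $L_p/(4d)$, and we conclude as in (a). ∎

### A.6 Proof of Theorem 3

Let $|g|$ denote the Hamming weight of $g\in\mathbb F_2^b$, and define
$$D=\{g\in\mathbb F_2^b:\ |g|\le0.4b\ \text{ or }\ |g|\ge0.6b\}.$$
Hoeffding's inequality gives $|D|\le2e^{-b/50}2^b$. Note that $0\in D$.

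**Subspaces through points outside $D$.** Fix $g\notin D$. Choose $g_2,\dots,g_h$ independently and uniformly among the vectors supported in $\operatorname{supp}(g)$. Each nontrivial linear combination $g'$ of them is uniform on the same space. It violates $|g|/3\le|g'|\le2|g|/3$ with probability at most $2e^{-|g|/18}\le2e^{-b/45}$.

There are fewer than $2^{h-1}$ such combinations, and $2^he^{-b/45}<1$ because $b\ge32h$. So some choice has no violation. For this choice, both $|g'|$ and $|g+g'|=|g|-|g'|$ lie in $(0,0.4b)$ for every nontrivial combination $g'$. Consequently, for $1\le l\le h$, the subspace
$$U_{g,l}=\operatorname{span}(g,g_2,\dots,g_l)$$
has dimension $l$ and satisfies $U_{g,l}\setminus\{g\}\subseteq D$.

**One block.** Index $h2^b$ base arms by $\mathbb F_2^b\times[h]$. Use the sets
$$R_{g,l}=\{(v,l):\langle g,v\rangle=0\}\qquad(g\in D,\ l\in[h])$$
and
$$R_g=\{(v,l):l\in[h],\ v\in U_{g,l}^\perp\}\qquad(g\notin D).$$
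There are at most $2^b(1+2he^{-b/50})$ of them. Let $V$ be the real span of their indicators, and let $\chi_g(v)=(-1)^{\langle g,v\rangle}$.

The indicator of $R_{g,l}$ is $\frac12(\chi_0+\chi_g)\otimes\mathbf e_l$. Since $0\in D$, the space $V$ contains $\chi_g\otimes\mathbf e_l$ for all $g\in D$ and $l\in[h]$.

For $g\notin D$, the indicator of $R_g$ is
$$\sum_{l=1}^h2^{-l}\sum_{g'\in U_{g,l}}\chi_{g'}\otimes\mathbf e_l.$$
Every term with $g'\ne g$ already lies in $V$. Hence $\chi_g\otimes w\in V$, where $w=(2^{h-1},\dots,2,1)$. By the previous paragraph, the same holds for $g\in D$.

The characters $\chi_g$ span all real functions on $\mathbb F_2^b$. Thus $\mathbf e_v\otimes w\in V$ for every $v$. These integer rows have $h$ nonzero entries each, and they are detecting by uniqueness of binary expansions.

**All arms.** Use $\lfloor d/(h2^b)\rfloor$ disjoint copies of this block. Observe each of the remaining arms, fewer than $h2^b$, as a singleton. Finally, keep a maximal linearly independent subfamily, which has the same span. ∎

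### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** The non-detecting case is Theorem 2(a). Let $M$ be detecting, and let $\sigma$ index a basis of its rows. Then $M_\sigma$ is itself an $s$-certificate. Its reduced row echelon form, scaled to integers, is a $(d-n+1)$-certificate. Theorem 1 now gives the upper bounds, including the case $n=d$.

For $n<d$, Theorem 2(b) with $h=\lceil d/n\rceil$ gives the lower bound. The last assertion follows from Proposition 1, because $M$ and $M_\sigma$ have the same kernel. ∎

**Corollary 2.** (a) If $n<d/h$, Theorem 2(b) with $h+1$ in place of $h$ gives $\kappa(M)\ge4h+2>\kappa$. For the upper bound, singletons suffice when $h=1$. Otherwise apply Theorems 3 and 1 with $b=\lfloor\frac12\log_2d\rfloor\ge32h$. The exponent is at most $4h-2\le\kappa$. The relative excess of the rank over $d/h$ is at most
$$2he^{-b/50}+h^22^b/d=O(d^{-0.014}\log d)=O(d^{-1/100}).$$

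(b) Let $h=\lceil1/\rho\rceil$, so that $1/h<\rho<1/(h-1)$. Every $M$ of rank at most $\rho d$ has $j\ge(1-(h-1)\rho)d$, and Theorem 2(b) gives the lower bound.

For the upper bound, fix $b\ge32h$ with $(1+2he^{-b/50})/h<\rho$. For large $d$, the family of Theorem 3 has rank at most $\rho d$, and its block size depends only on $\rho$. Apply Theorem 1 and use $d\le\ln(1/\delta)$.

(c) Let $h=\lceil k/2\rceil$. The observer sets in (a) need only $(2h-1)$-wise independence, and $2h-1\le k$. If $n<d/h$, Theorem 2(c) with $h+1$ in place of $h$ gives indistinguishable instances that are $2h$-wise independent, and hence $k$-wise independent. ∎

### A.8 Proof of Theorem 4

**Row space.** Two distinct elements $i,i'$ of one component lie on a common circuit. Remove $i'$ from this circuit and extend the rest to a base. Exchanging $i$ for $i'$ gives another base, so $\mathbf e_i-\mathbf e_{i'}$ lies in the row space of $M$.

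Every base has exactly $r_a$ elements in component $a$. The row space is therefore spanned by these differences and the vector $\sum_ar_a\mathbf e_{i_a}$, where $i_a$ is any element of component $a$. The kernel consists of the vectors that take a constant value $u_a$ on each component $a$, with $\sum_ar_au_a=0$.

This kernel is trivial exactly when $c=1$. It contains no nonzero vector of $\{-1,0,1\}^d$ exactly when the subset sums of the $r_a$ are distinct. Theorem 2(a) settles the case where they are not.

**Exponent.** Suppose the subset sums are distinct and $c\ge2$. The spanning vectors above form a $c$-certificate, so $\kappa(M)\le4c-2$ by Theorem 1.

Apply Lemma 2 to the $1\times c$ matrix $(r_1,\dots,r_c)$ with $h=c$. This gives values $u_a$ with $\max_a|u_a|=1$ and $\sum_ar_au_a^l=0$ for all odd $l\le2c-3$. Extend them to a vector $u\in[-1,1]^d$ that is constant on components. Then $u$ satisfies (1) for $M$, and $\|u\|_2^2\ge1$. The proof of Theorem 2(b) uses only these properties of $u$, with $j=1$. Hence $\kappa(M)\ge4c-2$.

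**The weighted reward.** We first show that every $u_a$ is nonzero. Suppose one vanishes. Apply Lemma 1, with $h=c-1$ and $\zeta=0$, to the weights $r_a$ and the points $(1\pm u_a)/2$ of the other components. Since the subset sums are distinct, the two level sets agree for almost every $t$. This forces $u=0$, a contradiction.

Under $\theta^\pm=(\mathbf 1\pm\tau u)/2$, an element $i$ of component $a$ has weight $\pm\tau u_a\nu_i/2$. These weights are distinct within each component, so each instance has a unique best base. Changing the sign exchanges the best and the worst base, so the two optima differ. Both gaps are positive constants times $\tau$. Lemma 3 and the testing argument of Theorem 2(b) then show that $\Omega(\Delta^{-(4c-2)})$ pulls are needed. ∎
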